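\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\ex}{ex}
\newcommand{\HH}{\mathbb H}
\newcommand{\G}{\mathbb G}
\newcommand{\D}{\mathbb D}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Lin}{\mathrm{3Lin}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}

\title{The Cycle Rank of Easy Digraphs that Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Call a finite digraph \emph{easy} if it satisfies the algebraic tractability condition of Bulatov and Zhuk. For every odd prime $p$, we prove that the least cycle rank of an easy digraph that primitively positively constructs linear equations modulo $p$ is exactly $p^2-p+1$. For $p=2$ we prove that it is two or three. It follows that the constraint satisfaction problem of a finite digraph with at most one cycle in each component is solved by Datalog or is NP-complete. Bul\'in conjectured this for orientations of trees, and Bodirsky, Bul\'in, Starke, and Wernthaler verified it by computer for trees with at most 20 vertices. It also follows that a finite digraph whose components have cycle rank at most six is easy if and only if it has a ternary weak near-unanimity polymorphism, and that six cannot be replaced by seven. The proofs do not use a computer.
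\end{abstract}

\section{Introduction}
Every finite digraph $\HH$ gives rise to a \emph{constraint satisfaction problem} $\Csp(\HH)$, which asks whether an input digraph has a homomorphism to $\HH$. Up to polynomial-time equivalence, these problems include all finite-domain CSPs~\cite{FV,BDJN}. Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk} proved that $\Csp(\HH)$ is in P if the polymorphisms of $\HH$ satisfy a certain system of identities, which we recall in Section~\ref{sect:prelims}. We then call $\HH$ \emph{easy}. For all other digraphs the problem is NP-complete.

This article studies how the behaviour of $\Csp(\HH)$ is limited by the number of independent cycles in $\HH$. The \emph{cycle rank} of $\HH$ is
\[\beta(\HH)=\text{number of edges}-\text{number of vertices}+\text{number of components}.\]
Components and cycles are those of the underlying undirected multigraph, so a loop or a pair of opposite edges is a cycle. The connected digraphs of cycle rank zero are the orientations of trees, which we call \emph{trees}.

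\subsection{Computational Complexity}
No cycles are needed for NP-hardness. Gutjahr, Welzl, and Woeginger~\cite{GWW} gave a tree with an NP-complete CSP, and a series of smaller examples followed. Bodirsky, Bul\'in, Starke, and Wernthaler~\cite{BBSW} ended this series by an exhaustive search: the smallest trees that are not easy have 20 vertices. Among orientations of cycles there are also both tractable and NP-complete cases, which were classified by Feder~\cite{Feder}.

\subsection{Descriptive Complexity}
Let $\Lin_p$ be the structure on $\Z_p$ with the relation $x+y+z=0$ and all singleton unary relations. We say that $\HH$ \emph{counts modulo $p$} if it primitively positively (pp-) constructs $\Lin_p$. Counting modulo a prime is the only obstacle to solving $\Csp(\HH)$ by a Datalog program~\cite{BKwidth,BKW}.

Easy digraphs that count do exist, by the encoding in~\cite{BDJN}. Hell, Ne\v{s}et\v{r}il, and Zhu~\cite{HNZ} asked whether a tractable tree can lack bounded treewidth duality, which is equivalent to solvability by Datalog. Bul\'in~\cite{Bulin} conjectured that no easy tree counts. Table~\ref{tab:history} lists earlier results in this direction. A weaker conjecture in~\cite{BBSW} states that a tree is easy if and only if it has a ternary weak near-unanimity polymorphism (a \emph{3-wnu}).

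\begin{table}[ht]
\centering
\begin{tabular}{lll}
author & year & class \\ \hline
Barto, Kozik, Mar\'oti, and Niven~\cite{Triads} & 2009 & Special triads\\
Barto and Bul\'in~\cite{Polyads} & 2013 & Special polyads\\
Bul\'in~\cite{Bulin} & 2018 & Special trees\\
Bodirsky, Bul\'in, Starke, and Wernthaler~\cite{BBSW} & 2022 & Trees with at most 20 vertices\\
Present article & 2027 & At most one cycle per component
\end{tabular}
\caption{Classes of sparse digraphs whose easy members do not count.}
\label{tab:history}
\end{table}

\subsection{Contributions}
The conjecture on trees says that counting requires at least one cycle. We determine how many cycles it requires, exactly for odd primes and up to one for the prime two. Put
\[b(2)=2\qquad\text{and}\qquad b(p)=p^2-p+1\quad\text{for odd primes }p.\]

\begin{theorem}\label{thm:main}
Let $p$ be a prime.
\begin{enumerate}
\item Every easy finite digraph that counts modulo $p$ has a component of cycle rank at least $b(p)$.
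\item There is a connected easy digraph of cycle rank $p^2-p+1$ that counts modulo $p$.
\end{enumerate}
\end{theorem}

Both conjectures above follow, for larger classes than trees. Recall that the \emph{precoloring extension problem} for $\HH$ is the CSP of the expansion of $\HH$ by all singleton unary relations.

\begin{corollary}\label{cor:datalog}
If every component of a finite digraph $\HH$ has at most one cycle, then $\Csp(\HH)$ is solved by Datalog or is NP-complete. The same holds for the precoloring extension problem for $\HH$.
\end{corollary}

\begin{corollary}\label{cor:wnu}
A finite digraph whose components have cycle rank at most six is easy if and only if it has a 3-wnu polymorphism. Some easy digraph of cycle rank seven has no such polymorphism.
\end{corollary}

We do not decide whether an easy digraph of cycle rank two can count modulo two.

The lower bound rests on the absorption theory of Barto and Kozik~\cite{BKabs}, and on two further ideas from the literature. Measuring distances from an absorbing subuniverse comes from Bul\'in's work on special trees~\cite{Bulin}. The contraction on which we do induction extends the quotient that Kazda~\cite{Kazda} used for digraphs with a Maltsev polymorphism. We apply these tools to a digraph whose vertices are homomorphisms from a projective cover of the affine plane $\Z_p^2$. A walk in this digraph is a family of walks in $\HH$, labelled by the points of the plane, and we count the cycles that such families create.

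\subsection{Outline of the Article}
Section~\ref{sect:prelims} collects known results and gives the algebraic form of the lower bound. Section~\ref{sect:cover} introduces the projective cover and finds a configuration that is forced by counting. The contraction is the subject of Section~\ref{sect:contraction}, and Section~\ref{sect:links} counts the cycles that are lost in one contraction step. The lower bound is proved in Section~\ref{sect:lower} and the upper bound in Section~\ref{sect:upper}.

\section{Digraphs, Polymorphisms, Absorption}\label{sect:prelims}
All digraphs and algebras are finite. Auxiliary digraphs may have parallel edges, so we describe a digraph by its vertices, its edges, and the maps $s$ and $t$ that give the tail and the head of an edge. Walks may use edges in both directions, unless they are called \emph{directed}. Passing to a subgraph does not increase the cycle rank.

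A \emph{polymorphism} of $\HH$ is a homomorphism from a power $\HH^n$ to $\HH$. An operation $w$ is \emph{idempotent} if $w(x,\dots,x)\approx x$, and \emph{cyclic} if it is invariant under cyclic shifts of its arguments. It is an \emph{$n$-wnu} if it has arity $n\ge2$ and $w(y,x,\dots,x)\approx w(x,y,x,\dots,x)\approx\dots\approx w(x,\dots,x,y)$. A structure is \emph{easy} if it has polymorphisms $u,v$ with
\[u(x,y,y)\approx v(y,x,x)\approx v(x,x,y),\qquad u(x,y,x)\approx v(x,y,x).\]
It is \emph{Taylor} if $u$ and $v$ can be chosen idempotent; equivalently, its idempotent polymorphisms form a Taylor algebra~\cite{KMM}. We use the following standard facts; see~\cite{BOP,BKW} for them and for the definition of pp-constructions.
\begin{itemize}
\item A structure with a wnu polymorphism is easy, and an idempotent algebra with a cyclic operation of arity at least two is Taylor.
\item Being easy and having an $n$-wnu polymorphism are preserved by pp-constructions.
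\item A digraph and its core pp-construct each other, and easy cores are Taylor.
\end{itemize}

A \emph{$p$-blocker} for $\HH$ is a surjection $q\colon B\to\Z_p^k$, where $B\subseteq H$ and $k\ge1$, such that all idempotent polymorphisms of $\HH$ preserve the relation
\[\{(a_1,a_2,a_3,a_4)\in B^4\mid q(a_1)+q(a_2)=q(a_3)+q(a_4)\}.\]
Each idempotent polymorphism then preserves $B$ and induces an additive operation on $\Z_p^k$.

\begin{theorem}[Zhuk {\cite[Lemmas 4.5 and 4.11]{ZhukStrong}}]\label{thm:zhuk}
Let $n\ge3$. A Taylor digraph without an idempotent $n$-wnu polymorphism has a $p$-blocker for some prime divisor $p$ of $n$.
\end{theorem}

A nonempty subuniverse $A'$ of an idempotent algebra $A$ is \emph{absorbing} if some term operation takes a value in $A'$ whenever at most one of its arguments lies outside $A'$. If $A$ is the only absorbing subuniverse, then $A$ is \emph{absorption-free}. Absorption is preserved by nonempty preimages under homomorphisms, by images under surjective homomorphisms, and hence by neighbourhoods in subdirect binary relations. A subdirect relation $R\le A_1\times A_2$ is \emph{linked} if it is connected as a bipartite graph.

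\begin{theorem}[Barto and Kozik~\cite{BKabs}]\label{thm:bk}
A Taylor digraph $\HH$ has an idempotent cyclic polymorphism of every prime arity greater than $|H|$. If $A_1,A_2$ are algebras in an idempotent Taylor variety and $R\le A_1\times A_2$ is subdirect and linked, then $R$ contains $O_1\times O_2$ for some absorbing subuniverses $O_i$ of $A_i$.
\end{theorem}

We will prove the lower bound in the following form.

\begin{theorem}\label{thm:alg}
A Taylor digraph with a $p$-blocker has a component of cycle rank at least $b(p)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1) and the corollaries from Theorems~\ref{thm:alg} and~\ref{thm:main}(2)]
The polymorphisms of $\Lin_p$ are the linear forms whose coefficients sum to one. So $\Lin_p$ has no $n$-wnu when $p$ divides $n$. If $\HH$ is easy and counts modulo $p$, then its core is Taylor and has no $p^2$-wnu. The core is a subgraph of $\HH$, so Theorems~\ref{thm:zhuk} and~\ref{thm:alg} give Theorem~\ref{thm:main}(1).

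The same argument applies if the expansion of $\HH$ by singletons is easy and counts modulo $p$; here there is no need to pass to the core. As $b(p)\ge2$ for all $p$, Corollary~\ref{cor:datalog} follows.

Since $b(3)=7$, the core of an easy digraph whose components have cycle rank at most six has no 3-blocker, and thus has a 3-wnu. The digraph from Theorem~\ref{thm:main}(2) for $p=3$ has no 3-wnu. This gives Corollary~\ref{cor:wnu}.
\end{proof}

\section{A Projective Cover of the Plane}\label{sect:cover}
Until the end of Section~\ref{sect:lower}, fix a Taylor digraph $\HH$ and a $p$-blocker $q\colon B\to\Z_p^k$. By Theorem~\ref{thm:bk} and Dirichlet's theorem, $\HH$ has an idempotent cyclic polymorphism $c$ of prime arity $\ell\equiv1\pmod p$. From now on, an \emph{algebra} is a finite algebra in the variety generated by $(H;c)$. On $\Z_p^k$ the operation $c$ induces an additive, cyclic, idempotent operation, which must be $x_1+\dots+x_\ell$. Hence $V=\Z_p^2$ with this operation is an algebra. Its nonempty subuniverses are the affine subspaces, and all of them are absorption-free.

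Let $F_3$ be the free algebra on three generators and let $\pi\colon F_3\to V$ be a surjective homomorphism. Choose a minimal subalgebra $F$ of $F_3$ with $\pi(F)=V$. By freeness there is a homomorphism $\rho\colon F_3\to F$ with $\pi\rho=\pi$. By minimality $\rho$ permutes $F$, so after passing to a power we may assume that $\rho$ is a retraction. Therefore $F$ is \emph{projective}: a homomorphism from $F$ to an algebra $A$ lifts along every surjective homomorphism onto $A$.

We call $\pi(f)$ the \emph{label} of $f\in F$, and say that $f$ \emph{lies over} every set containing its label. We will often use two observations.
\begin{enumerate}[label=(F\arabic*)]
\item Every proper subuniverse of $F$ lies over a line. In particular, two distinct homomorphisms from $F$ to an algebra differ at all elements whose label is outside some line.
\item If $T'$ absorbs a subalgebra $T$ of $F$, then $\pi(T')=\pi(T)$. In particular, $F$ and its homomorphic images are absorption-free.
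\end{enumerate}

\subsection{Kernels}
\begin{lemma}\label{lem:kernel}
Let $U$ be an absorption-free algebra with a surjective homomorphism $\lambda\colon U\to V$. For every homomorphism $g$ defined on $U$ there is a subspace $K(g)$ of $V$ such that $\lambda$ maps each fibre of $g$ onto a coset of $K(g)$.
\end{lemma}
\begin{proof}
For $v\in V$, let $U_v$ be the set of all $u$ for which some $u'$ satisfies $g(u')=g(u)$ and $\lambda(u')=\lambda(u)+v$. Since $c$ acts on $V$ as the sum, $c(u_1,\dots,u_\ell)$ is in $U_v$ as soon as one $u_i$ is. So $U_v$ is empty or equal to $U$. The vectors $v$ with $U_v=U$ form the required subspace.
\end{proof}

We call $K(g)$ the \emph{kernel} of $g$. With one exception we use the lemma for $(U,\lambda)=(F,\pi)$. A homomorphism $\varphi$ defined on $F$ is \emph{thick} if $K(\varphi)=0$, that is, if $\varphi(f)$ determines the label of $f$. Otherwise it is \emph{thin}. By (F1), $K(\varphi)=V$ holds if and only if $\varphi$ is constant. The remaining thin homomorphisms are called \emph{one-dimensional}. Note that $\varphi$ takes at least $|V/K(\varphi)|$ values, and that $K(\varphi)\subseteq K(g\varphi)$ for every homomorphism $g$.

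A \emph{twist} is an automorphism $\gamma$ of $F$ with $\pi\gamma\ne\pi$. If $\gamma$ is a twist and $\varphi$ is thick, then $\varphi\gamma\ne\varphi$.

\begin{lemma}\label{lem:F}
Let $\varphi$ and $\psi$ be homomorphisms defined on $F$.
\begin{enumerate}[label=(\alph*)]
\item If $K(\varphi)+K(\psi)=V$, then $(\varphi,\psi)$ maps $F$ onto $\varphi(F)\times\psi(F)$.
\item Along every surjective homomorphism onto its codomain, $\varphi$ has a lift with the same kernel.
\item If $\varphi\ne\psi$ are thick homomorphisms to the same algebra and $|\varphi(F)\cup\psi(F)|<2p^2-p$, then $\psi=\varphi\gamma$ for a twist $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $T$ is a fibre of $\varphi$, then the subuniverse $\psi^{-1}(\psi(T))$ has all labels in $\pi(T)+K(\psi)=V$. So it equals $F$.

(b) Let $g$ be the surjection, let $A$ be a minimal subuniverse with $g(A)=\varphi(F)$, and let $\chi\colon F\to A$ be a lift of $\varphi$. Choose a subspace $L$ with $L+K(\varphi)=V$ and $L\cap K(\varphi)=K(\chi)$. The subuniverse $\pi^{-1}(L)$ of $F$ meets every fibre of $\varphi$, so $\chi$ maps it onto $A$. It is also a union of fibres of $\chi$, so it equals $F$. Thus $L=V$ and $K(\chi)=K(\varphi)$.

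(c) If $\psi(F)\not\subseteq\varphi(F)$, then $\psi^{-1}(\varphi(F))$ lies over a line. Then $\psi$ takes at least $p^2-p$ values outside $\varphi(F)$, which is too many. By symmetry, $\psi(F)=\varphi(F)$. Projectivity gives an endomorphism $\gamma$ with $\psi=\varphi\gamma$. As $\varphi(\gamma(F))=\varphi(F)$ and $\varphi$ is thick, $\gamma(F)$ has all labels, so $\gamma$ is an automorphism. If $\pi\gamma=\pi$, then by (F1) the map $\varphi$ takes at least two values over each point outside some line. This gives $|\varphi(F)|\ge2(p^2-p)+p$, a contradiction.
\end{proof}

\subsection{Regions and Their Ends}
A digraph $\D$ is \emph{algebraic} if its vertices and its edges form (possibly empty) algebras and $s,t$ are homomorphisms. An example is $\HH$. We define a digraph $\D^F$ as follows. Its vertices are the homomorphisms from $F$ to the vertex algebra, its edges are the homomorphisms from $F$ to the edge algebra, and the edge $\eps$ leads from $s\eps$ to $t\eps$. Evaluation at any $f\in F$ is a digraph homomorphism $\D^F\to\D$. All edges at a thick vertex are thick.

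\begin{definition}
A \emph{region} is a class of the equivalence relation on thick edges that is generated by sharing a thick vertex. An \emph{end} of a region is one of its edges together with a \emph{side} (tail or head) at which this edge has a thin vertex. This vertex is the \emph{vertex of the end}.
\end{definition}

We use the same symbol for an end and its edge. The next lemma is the only further use of the blocker.

\begin{lemma}\label{lem:region}
The digraph $\HH^F$ has a region $Z$ with at least three ends, two of which have one-dimensional vertices with different kernels. All values of all edges of $Z$ lie in one component $\G$ of $\HH$.
\end{lemma}
\begin{proof}
Suppose that no region has such ends. Choose an arbitrary element $f_K\in F$ for every one-dimensional subspace $K$. We define a homomorphism $g\colon\HH^F\to\HH$. Send each constant vertex to its value, and each one-dimensional vertex $\varphi$ to $\varphi(f_{K(\varphi)})$. This preserves thin edges, because an endpoint of a thin edge is constant or has the same kernel as the edge.

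For each region $R$ there is an $f_R\in F$ with $x(f_R)=g(x)$ for all vertices $x$ of its ends. Indeed, if the non-constant ones have a common kernel $K$, take $f_K$; otherwise $R$ has just two ends and Lemma~\ref{lem:F}(a) applies. Send the thick vertices of $R$ to their values at $f_R$, and isolated thick vertices anywhere. Then $g$ preserves all edges.

A triple of vertices, or of edges, of $\HH$ defines a homomorphism on $F_3$. Restricting it to $F$ gives a homomorphism $\HH^3\to\HH^F$, whose composition with $g$ is an idempotent polymorphism $w$ of $\HH$.

Let $\mu_1,\mu_2\colon V\to\Z_p\le\Z_p^k$ be the coordinate projections and let $\mu_3=\mu_1+\mu_2$. By Lemma~\ref{lem:F}(b) there are $\varphi_i\colon F\to B$ with $q\varphi_i=\mu_i\pi$ whose kernels are the three distinct subspaces $K_i=\mu_i^{-1}(0)$. Let $a_i\in B^3$ be the triple that defines $\varphi_i\rho$. Then $q(a_3)=q(a_1)+q(a_2)$ coordinatewise. Since $w$ induces an additive operation and $w(a_i)=\varphi_i(f_{K_i})$, we obtain
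\[\mu_3\pi(f_{K_3})=\mu_1\pi(f_{K_1})+\mu_2\pi(f_{K_2}).\]
This is absurd, as the elements $f_{K_i}$ were arbitrary. So $Z$ exists.

For $\eps\in Z$, the component of $\HH$ that contains $\eps(f)$ depends only on $f$. As a function of $f$ it is constant on the fibres of two vertices with different one-dimensional kernels. By Lemma~\ref{lem:F}(a) it is constant.
\end{proof}

\section{Contracting a Digraph}\label{sect:contraction}
A vertex is \emph{smooth} if it has an incoming and an outgoing edge. The \emph{split} $S(\D)$ of a digraph $\D$ is obtained by deleting isolated vertices and replacing each smooth vertex by two copies, one for its incoming and one for its outgoing edges. It is bipartite, with the tails on one side and the heads on the other. The \emph{contraction} $\D'$ has the components of $S(\D)$ as vertices and the smooth vertices of $\D$ as edges. Such an edge leads from the component of the incoming copy to the component of the outgoing copy.

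Counting vertices and edges gives
\begin{equation}\label{eq:rank}
\beta(\D)=\beta(S(\D))+\beta(\D').
\end{equation}
If $\D$ has a directed cycle, then so does $\D'$. Moreover, $\D'$ has fewer edges than $\D$ unless $s$ and $t$ are injective with the same image. So repeated contraction leads to a (possibly empty) disjoint union of directed cycles.

\begin{lemma}\label{lem:commute}
If $\D$ is algebraic, then so is $\D'$, and $(\D^F)'$ is naturally isomorphic to $(\D')^F$.
\end{lemma}
\begin{proof}
Lying in the same component of $S(\D)$ is a congruence $\theta$ of the edge algebra $E$, being the join of the congruences given by $s$ and $t$. The vertices of $\D'$ form the algebra $E/\theta$, its edges form the algebra $s(E)\cap t(E)$, and its tail and head maps are homomorphisms.

By projectivity, a vertex of $\D^F$ is smooth if and only if its image lies in $s(E)\cap t(E)$, and every homomorphism $F\to E/\theta$ comes from an edge of $\D^F$. Edges in one component of $S(\D^F)$ clearly agree modulo $\theta$. Conversely, consider the algebra of sequences $(e_0,\dots,e_{2n})$ of edges in which consecutive entries alternately share their tail and their head. For large $n$ it maps onto $\theta$ by $(e_0,e_{2n})$. If $\eps$ and $\eps'$ agree modulo $\theta$, then a lift of $(\eps,\eps')$ to this algebra connects them in $S(\D^F)$.
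\end{proof}

Fix $Z$ and $\G$ as in Lemma~\ref{lem:region}. Let $\HH_j$ and $\G_j$ be the $j$-th contractions of $\HH$ and $\G$. Let $\Y_j$ consist of the vertices and edges of $\HH_j^F$ with image in $\G_j$. It is a union of components of $\HH_j^F$, we have $\Y_{j+1}=\Y_j'$, and $Z$ is a region of $\Y_0$. Automorphisms of $F$ act compatibly on all $\Y_j$ by composition. For large $j$ there are no ends in $\Y_j$, since $s$ and $t$ are then bijective on $\HH_j$.

The components of $S(\G_j)$ are called the \emph{cells of stage $j$}. By~\eqref{eq:rank},
\begin{equation}\label{eq:budget}
\sum_{C\text{ a cell}}\beta(C)\le\beta(\G),\quad\text{and the inequality is strict if some $\G_j$ has a directed cycle.}
\end{equation}
A component $\kappa$ of $S(\Y_j)$ is a vertex of $\Y_{j+1}$, that is, a homomorphism whose values $\kappa(f)$ are cells. It factors through each of its vertices and edges. Hence a thick component has only thick vertices, and the thin vertices of a one-dimensional component $\kappa$ have kernel $K(\kappa)$. By Lemma~\ref{lem:F}(b), every thin component contains a thin vertex. We write $C^F$ for the constant component with value $C$.

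Regions and ends of $S(\Y_j)$ are defined as for $\Y_j$, and the two digraphs have the same ends. We call the regions of $S(\Y_j)$ \emph{pieces}. A thick component is a single piece without ends, while each piece in a thin component has an end. A piece with at least two ends is a \emph{link}.

An end of $\Y_{j+1}$ is a copy of a thick smooth vertex of $\Y_j$ that lies in a thin component of $S(\Y_j)$. So it lies in a unique piece. Call two pieces \emph{neighbours} if they contain ends of the same region of $\Y_{j+1}$. The regions of $\Y_j$ arise from the pieces by identifying the two copies of each thick smooth vertex, and the pieces without ends are the thick vertices of $\Y_{j+1}$. Consequently:
\begin{enumerate}[label=(N)]
\item Two ends of $\Y_j$ belong to the same region if and only if their pieces are equal or connected by a chain of neighbours.
\end{enumerate}

\begin{lemma}\label{lem:exists}
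There is a cell $C$ such that $C^F$ contains a link.
\end{lemma}
\begin{proof}
Suppose not. We show by downward induction on $j$ that if a region of $\Y_j$ has at least two ends, then the vertices of its ends are one-dimensional with a common kernel. This holds for large $j$. Assume it for $j+1$. A piece in a constant component of $S(\Y_j)$ then has no neighbour other than itself, and it has only one end. Neighbours in one-dimensional components lie in components with the same kernel. So (N) gives the statement for $j$. For $j=0$ it contradicts the choice of $Z$.
\end{proof}

\section{The Cycles Created by a Link}\label{sect:links}
Any two distinct ends of a link are joined by a \emph{wire}: a non-backtracking walk in $S(\Y_j)$ that starts with one end, finishes with the other, and has thick inner vertices. We study wires by means of a depth function.

\subsection{Depth}
The two sides of a cell $C$ are algebras, and adjacency is a linked subdirect relation between them. By Theorem~\ref{thm:bk} they have absorbing subuniverses $O$ and $O'$ such that all of $O$ is adjacent to all of $O'$. Fix these so that $|O|\le|O'|$. The \emph{depth} of a vertex of $C$ is its distance from $O$. The endpoints of an edge have depths differing by one, and the edge is a \emph{parent edge} of the deeper endpoint.

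For $v\notin O$, let $\ex(v)$ be the number of parent edges of $v$, diminished by $|O|$ if $v\in O'$ and by one otherwise. Then $\ex(v)\ge0$ and
\begin{equation}\label{eq:excess}
\beta(C)=(|O|-1)(|O'|-1)+\sum_{v\notin O}\ex(v).
\end{equation}
In particular, if $C$ is a tree, then $O$ is a single root.

The vertices whose depth is at most $d$ and has the parity of $d$ form an iterated neighbourhood of $O$, and hence an absorbing subuniverse of their side. This has two consequences.
\begin{enumerate}[label=(D\arabic*)]
\item Let $\varphi$ be a homomorphism from a subalgebra $T$ of $F$ to a side of $C$. The elements of $T$ that minimize $\dep\varphi(f)$ form an absorbing subuniverse, so by (F2) they carry all labels of $T$. In particular, each vertex of $C^F$ has a well-defined depth, and we may speak of parent edges in $C^F$.
\item If all vertices in a subuniverse of a side have the same positive depth, then their parent edges form a subuniverse. If each of these vertices has a single parent edge, then passing to it is a homomorphism.
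\end{enumerate}

\subsection{Constant Components}
\begin{lemma}\label{lem:constant}
Let $C$ be a cell with $\beta(C)<b(p)$ such that $C^F$ contains a link. Then $\beta(C)\ge(p-1)^2$, and one of the following holds.
\begin{enumerate}[label=(\Roman*)]
\item Every link in $C^F$ is a single edge whose endpoints are one-dimensional with different kernels. We call its end at the tail the \emph{first} end and the other one the \emph{second} end.
\item Every link in $C^F$ has exactly two ends. The \emph{first} end is a parent edge of a one-dimensional vertex, all of whose values have exactly $p$ parent edges. The vertex of the \emph{second} end has smaller depth.
\item No thin vertex of $C^F$ has a thick parent edge, and all vertices of $C$ with several parent edges have the same depth. If $\eps\ne\eps'$ are parent edges of a thick vertex, then they agree at all elements over some line, and $\eps(F)\cup\eps'(F)$ is a subuniverse.
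\end{enumerate}
In cases (II) and (III), $p$ is odd, $|O|=1$, and $\beta(C)=p^2-p$. In cases (I) and (II), any link in $C^F$ is mapped to any other by a twist that respects first and second ends.
\end{lemma}
\begin{proof}
Consider a vertex $\varphi$ of $C^F$ of one of two kinds.

\emph{Kind 1: $\varphi$ is thin and has a thick parent edge.} Then $\varphi$ has at least $p^2/|K(\varphi)|$ values, and each of them has at least $|K(\varphi)|$ parent edges.

\emph{Kind 2: $\varphi$ is thick and has two distinct parent edges.} By (F1), each label outside some line $L$ yields a value of $\varphi$ with two parent edges. Different labels yield different values.

In both cases, the number of parent edges of the vertices in $\varphi(F)$ exceeds $|\varphi(F)|$ by at least $p^2-p$. Every deepest vertex of a wire is of one of these kinds.

Suppose first that $|O|\ge2$. By~\eqref{eq:excess} we have $\sum\ex(v)<p^2-p$ and $|O|\le|O'|<p^2$. So the image of a deepest vertex of a wire meets $O'$. As the image is absorption-free, it lies in $O'$. Hence all vertices of the wire have their image in $O$ or in $O'$, and are thin. Thus every link is a single edge. Let $x$ and $z$ be its endpoints, with images in $O$ and $O'$ respectively.

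If $\delta=(x,z)$ were thin, then each of its at least $p^2/|K(\delta)|$ values would carry at least $|K(\delta)|$ parallel edges, giving $\sum\ex(v)\ge p^2-p$. So $\delta$ is thick, and neither $x$ nor $z$ is constant. Therefore $p\le|O|\le|O'|$. Now~\eqref{eq:excess} gives $\beta(C)\ge(p-1)^2$, $|O|=p$, and $|O'|\le p+1$. In particular, $x(f)$ is determined by the coset of $K(x)$ containing $\pi(f)$. If $K(x)=K(z)$, then $z$ would determine $x$, and so $z$ would be thick. This proves (I).

There are at most $\beta(C)+|O|+|O'|-1$ edges between $O$ and $O'$. For odd $p$ this is at most $p^2+p$. For $p=2$ we have $\beta(C)=1$ and $|O'|=2$, so it is four. Both numbers are less than $2p^2-p$, and Lemma~\ref{lem:F}(c) provides the twists.

Now suppose that $|O|=1$. By~\eqref{eq:excess}, $\beta(C)\ge p^2-p$. So $p$ is odd, and the counts above hold with equality. If a vertex of kind 1 exists, then it is one-dimensional with $p$ values, each with $p$ parent edges, and no other vertex of $C$ has several parent edges. If a vertex of kind 2 exists, then exactly $p^2-p$ vertices of $C$ have several parent edges, namely its values at the elements not over $L$, and each of them has two. Since $p\ne p^2-p$, only one kind occurs.

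For kind 2, the two parent edges $\eps,\eps'$ of $\varphi$ agree over $L$, and $\eps(F)\cup\eps'(F)$ consists of all parent edges of the vertices in $\varphi(F)$. By (D2) we are in case (III).

For kind 1, every thick vertex has exactly one parent edge; it exists by (D2) and projectivity. From any edge of a piece, move to its shallower endpoint and follow parent edges until a thin vertex is reached. Edges that share a thick vertex lead to the same end. So each piece has exactly one end whose vertex is the shallower endpoint of its edge; in a link, this is the second end. Any other end is a parent edge of a vertex of kind 1, and takes its values in a fixed set of $p^2$ edges. By Lemma~\ref{lem:F}(c), two distinct such ends differ by a twist. Twists preserve depth, so this twist also maps the second end of one link to the second end of the other. As a twist fixes no thick edge, the two links are different. This proves (II).
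\end{proof}

Together with~\eqref{eq:budget}, Lemmata~\ref{lem:exists} and~\ref{lem:constant} already give $\beta(\G)\ge(p-1)^2$. For the remaining cycles we have to use the third end of $Z$.

\subsection{One-dimensional Components}
\begin{lemma}\label{lem:tree}
Let $P$ be a piece in a one-dimensional component $\kappa$ of $S(\Y_j)$, let $e$ be an end of $P$ with vertex $x$, and let $f\in F$ be such that the cell $\kappa(f)$ is a tree.
\begin{enumerate}[label=(\alph*)]
\item For every thick vertex $\varphi$ of $P$ we have $\varphi(f)\ne x(f)$, and the path from $x(f)$ to $\varphi(f)$ starts with $e(f)$.
\item Every end $e'$ of $P$, with vertex $x'$, satisfies $x'(f)=x(f)$ and $e'(f)=e(f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi$ be a vertex of $\kappa$. Call $g'$ an \emph{$r$-partner} of $g\in F$ if $\pi(g')\ne\pi(g)$ and a walk of length $2r$ joins $\varphi(g)$ to $\varphi(g')$ in $S(\G_j)$. As in Lemma~\ref{lem:kernel}, the set of elements with an $r$-partner is empty or absorbing, so it is empty or $F$. Let $r(\varphi)$ be the least $r$ for which it is $F$. This number exists because $\kappa$ is thin. It is zero if and only if $\varphi$ is thin, and it changes by at most one along an edge.

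We claim that if a thick edge $\eps$ joins $\varphi$ and $\psi$, and $\varphi(f)$ is the parent of $\psi(f)$, then $r(\psi)=r(\varphi)+1$. Let $r=r(\psi)$, and let $m$ be the midpoint of a walk of length $2r$ from $\psi(f)$ to the value of $\psi$ at an $r$-partner of $f$. Let $T$ be the subuniverse of all $g$ such that a walk of length $r$ joins $\psi(g)$ to $m$. It contains $f$ and has at least two labels.

By (D1), the minimal depth of $\psi$ on $T$ is attained at two elements with different labels. By the minimality of $r$, their values are at distance exactly $2r$. So $m$ is the midpoint of the path between two vertices of equal depth, and hence their deepest common ancestor. It follows that all vertices in $\psi(T)$ are descendants of $m$ at distance $r$.

Since $f\in T$, the depth of $\varphi$ on $T$ is minimal precisely at those $g$ for which $\varphi(g)$ is the parent of $\psi(g)$. By (D1), two such elements have different labels. If $r=0$, then $\eps$ maps both to the parent edge of $m$, which is impossible for a thick edge. So $r\ge1$, and $\varphi$ maps both to vertices at distance $r-1$ from $m$. Thus $r(\varphi)\le r-1$, and the claim follows.

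Along a walk that starts with $e$ and has thick inner vertices, the claim gives $\dep\varphi(f)=\dep x(f)+r(\varphi)$. So the evaluation of the walk at $f$ stays in the subtree below the edge $e(f)$ as long as the vertices are thick. It returns to $x(f)$ through $e(f)$ when the walk reaches a thin vertex.
\end{proof}

\begin{lemma}\label{lem:nolink}
Let $\kappa$ be a one-dimensional component of $S(\Y_j)$, and let $f,g\in F$ lie over different cosets of $K(\kappa)$. Suppose that $\kappa(f)$ is a tree. If $\kappa(g)$ is a tree, or if $p$ is odd and $\beta(\kappa(g))=1$, then $\kappa$ contains no link.
\end{lemma}
\begin{proof}
Suppose that $e\ne e'$ are ends of a piece in $\kappa$, with vertices $x$ and $x'$. By Lemma~\ref{lem:tree}(b), we have $x=x'$ and $e=e'$ on the fibre of $\kappa$ containing $f$. In particular, the two ends have the same side. The labels of this fibre fill a line. By (F1), we get a contradiction once we find an element over the coset of $\pi(g)$ at which $e$ and $e'$ agree. If $\kappa(g)$ is a tree, then $g$ is such an element.

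So let $p$ be odd and $\beta(\kappa(g))=1$. The homomorphism $(x,x')$ is constant on the fibre of $x$ containing $f$, so its kernel is $K(\kappa)$. Inside its fibre containing $g$, choose a minimal subuniverse $T$ with $p$ labels. Then $T$ is absorption-free, and its only subuniverse with at least two labels is $T$ itself. Restrict a wire from $e$ to $e'$ to $T$. The first and last vertex become constant, the inner vertices and the edges separate the $p$ labels, and by (D1) every vertex has a well-defined depth in $\kappa(g)$.

By~\eqref{eq:excess}, no vertex of $\kappa(g)$ has more than two parent edges. Hence the first step of the restricted wire increases the depth and the last step decreases it. Let $\varphi$ be a deepest vertex; it is an inner vertex. Again by~\eqref{eq:excess}, either just one vertex of $\kappa(g)$ has two parent edges, or $|O'|=2$ and only the vertices of $O'$ do. In the latter case $\varphi(T)$ avoids $O'$, being absorption-free with at least three elements. So the two edges at $\varphi$ agree over at least $p-1\ge2$ labels, and thus on all of $T$.

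If the walk has more than two edges, delete these two. They include neither the first nor the last edge, since inner vertices are not constant on $T$. Repeating the argument until two edges remain shows that $e$ and $e'$ agree on $T$.
\end{proof}

\section{The Lower Bound}\label{sect:lower}
We prove Theorem~\ref{thm:alg} by contradiction, and assume throughout this section that $\beta(\G)<b(p)$. Let $C$ be a cell as in Lemma~\ref{lem:exists}, and let $h$ be its stage.

\subsection{Locating the Links}
By Lemma~\ref{lem:constant} and~\eqref{eq:budget}, the cells other than $C$ have total cycle rank at most $p-1$, and they are trees if $p=2$. If some $\G_j$ has a directed cycle, then $p$ is odd and this total is at most $p-2$. In any case no other cell has cycle rank at least $(p-1)^2$. So $C^F$ is the only constant component with a link.

Call a link \emph{exceptional} if it lies in a one-dimensional component $\kappa$. The values of $\kappa$ over different cosets of $K(\kappa)$ are different cells. Among $n\ge2$ cells of total cycle rank at most $n-1$, one is a tree and another has cycle rank at most one. Applying this with $n=p$ and $n=p-1$, we obtain from Lemma~\ref{lem:nolink}:
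\begin{enumerate}[label=(E)]
\item If $\kappa$ contains an exceptional link, then $C\in\kappa(F)$ and no $\G_j$ has a directed cycle.
\end{enumerate}

Thus all links lie in $S(\Y_h)$. For $j<h$, an end $e_{j+1}$ of $\Y_{j+1}$ therefore determines an end $e_j$ of $\Y_j$, the unique end of the piece in which it lies. Starting from an end $e=e_h$ of $\Y_h$ we arrive at an end $e_0$ of $\Y_0$, which we call the \emph{origin} of $e$. Taking origins commutes with automorphisms of $F$.

Let $x_j$ be the vertex of $e_j$ in $\Y_j$, and let $x_{h+1}$ be the component of $S(\Y_h)$ containing $e$. Then $x_{j+1}$ is the component containing $e_j$, for all $j\le h$, and it factors through $x_j$. If $x_h$ is one-dimensional, then $x_0,\dots,x_h$ all have the same kernel.

By (N) and downward induction, every region of $\Y_j$ with $j>h$ has at most one end. So two ends of $\Y_h$ are in the same region if and only if they are in the same piece. Applying (N) for $j=h-1,\dots,0$ gives:
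\begin{enumerate}[label=(O)]
\item Two distinct ends of $\Y_0$ are in the same region if and only if they are connected by a chain in which consecutive members are the origins of two ends of one link.
\end{enumerate}
A link is \emph{relevant} if the origins of its ends belong to $Z$.

\subsection{Ends with a Common Origin}
Let $e$ and $e'$ be ends of $\Y_h$ with the same origin, and define $e_j,x_j$ and $e'_j,x'_j$ as above. For $j\le h+1$ we construct a walk $W_j$ in $\Y_j$ that is directed from $x_j$ to $x_j'$ or from $x_j'$ to $x_j$.

The walk $W_0$ is trivial. Given $W_j$, attach $e_j$ at $x_j$ and $e_j'$ at $x_j'$, each with its given side. Consider the vertices of $W_j$ at which the extended walk has one incoming and one outgoing edge. These are smooth, and they include all inner vertices of $W_j$. They are the edges of a directed walk between $x_{j+1}$ and $x'_{j+1}$, which we take as $W_{j+1}$. By induction, all vertices and edges of all $W_j$ are constant on the fibres of $x_0$.

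\begin{lemma}\label{lem:apart}
Suppose that $x_h$ is one-dimensional, that $W_h$ is not trivial, and that its edge $\eta$ at $x_h$ is attached with the same side as $e$. If the cells $x_1(f),\dots,x_h(f)$ are trees, then $\eta(f)\ne e(f)$.
\end{lemma}
\begin{proof}
Let $\eta_j$ be the edge of $W_j$ at $x_j$, if $W_j$ is not trivial. We show by induction on $j\le h$ that $\eta_j(f)\ne e_j(f)$ whenever $\eta_j$ exists and is attached with the same side as $e_j$. This is vacuous for $j=0$.

Suppose that it fails for $j+1$. Then $e_{j+1}$ and $\eta_{j+1}$ correspond to two vertices of the component $x_{j+1}$ of $S(\Y_j)$ with the same value at $f$. The first is a thick vertex in the piece of $e_j$. By construction, the second is either the vertex of the end $e_j$, or else $\eta_j$ is attached with the same side as $e_j$ and it is the other endpoint of $\eta_j$. Lemma~\ref{lem:tree}(a) excludes the former case. In the latter case it gives $\eta_j(f)=e_j(f)$, contrary to the induction hypothesis.
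\end{proof}

\begin{lemma}\label{lem:relevant}
All relevant links lie in $C^F$.
\end{lemma}
\begin{proof}
For an exceptional link, the origins of all ends have vertices with the same kernel. By (O) and the choice of $Z$, some relevant link is not exceptional. If another one is, then (O) yields ends $e,e'$ with the same origin, where $e$ lies in $C^F$ and $e'$ in an exceptional link. Now $x_{h+1}$ is constant with value $C$, while $x'_{h+1}$ is not constant. So $W_{h+1}$ is not trivial. By (E) there is an $f$ with $x'_{h+1}(f)=C$. Evaluating $W_{h+1}$ at $f$ gives a closed directed walk in $\G_{h+1}$, which contradicts (E).
\end{proof}

\subsection{The Three Cases}
\begin{lemma}\label{lem:III}
The cell $C$ is not in case (III) of Lemma~\ref{lem:constant}.
\end{lemma}
\begin{proof}
Suppose that it is. Then all other cells are trees. Let $d$ be the depth of the vertices of $C$ with several parent edges. A deepest vertex of a wire in $C^F$ has two parent edges, so wires stay at depth at most $d$. From an edge $\eps$ of a wire, move to its shallower endpoint and follow the unique parent edges until a thin vertex is reached. This determines an end. Let $k(\eps)$ be the kernel of the vertex of its origin.

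We show that $k$ is constant along each wire. By (O) and Lemma~\ref{lem:relevant}, the vertices of all ends of $Z$ then have the same kernel, which is a contradiction. Consecutive edges of a wire lead to the same end unless they are two parent edges $\eps\ne\eps'$ of a thick vertex $\varphi$, so we consider this situation.

The edges $\eps$ and $\eps'$ agree over a line $L$, and $U=\eps(F)\cup\eps'(F)$ is an algebra. It is absorption-free, being the union of two absorption-free subalgebras that meet. Since $\varphi$ is thick, there is a homomorphism $\lambda\colon U\to V$ with $\lambda\eps=\lambda\eps'=\pi$. So Lemma~\ref{lem:kernel} applies to $U$. We claim that every homomorphism $g$ defined on $U$ satisfies
\begin{equation}\label{eq:twins}
K(g\eps)=K(g)=K(g\eps').
\end{equation}
By symmetry, it suffices to find a fibre $T$ of $g$ with $\lambda(T\cap\eps(F))=\lambda(T)$. Note that $\lambda^{-1}(L)\subseteq\eps(F)$. If $L$ is a union of cosets of $K(g)$, take a fibre inside $\lambda^{-1}(L)$. Otherwise take the fibre of some $\eps(f)$ with $\pi(f)\notin L$. The affine subspace $\lambda(T\cap\eps(F))$ then contains $\pi(f)$ and $\lambda(T)\cap L$, and these span $\lambda(T)$. This proves~\eqref{eq:twins}.

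Now follow parent edges from $\eps$ and $\eps'$ simultaneously. By (D2), at each step the two current edges or vertices have the form $g\eps$ and $g\eps'$ for one homomorphism $g$. By~\eqref{eq:twins}, we reach thin vertices at the same time, and they have the same kernel. If they are one-dimensional, then $k(\eps)=k(\eps')$. If they are constant, then they are equal, because they agree over $L$. Unless we are at stage zero, their value is a tree $C_1$ of the previous stage, and the two ends are thick vertices of $C_1^F$, again of the form $g\eps$ and $g\eps'$. The ends of their pieces are found by following parent edges in $C_1^F$. So we can repeat the argument down to stage zero, and we obtain $k(\eps)=k(\eps')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemma~\ref{lem:III}, the cell $C$ is in case (I) or (II). Every relevant link has two ends, and $Z$ has at least three. By (O), two different relevant links have ends $e$ and $e'$ with the same origin. If both were first ends, or both second ends, then $e'=e\gamma$ for a twist $\gamma$. This twist would fix the common origin, which is thick. So we may assume that $e$ is a first end and $e'$ is a second end. Then $x_0,\dots,x_h$ are one-dimensional with a common kernel $K$. The walk $W_{h+1}$ is closed, and is based at the constant vertex with value $C$.

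\medskip\noindent\emph{Case (II).} Here $\beta(C)=p^2-p$. So all other cells are trees, no $\G_j$ has a directed cycle, and $W_{h+1}$ is trivial. By the construction of $W_{h+1}$, either $e$ and $e'$ have the same vertex in $S(\Y_h)$, or $W_h$ is a single edge $\eta$ that joins their vertices in $S(\Y_h)$. Since twists preserve depth, the vertex of $e$ is deeper than that of $e'$. Hence the second alternative holds, and both $\eta$ and $e$ are parent edges of the vertex of $e$.

On a fibre of $x_0$, this vertex and $\eta$ are constant, while $e$ takes at least $p$ values. These are all the parent edges available. So $\eta(f)=e(f)$ for some $f$, contradicting Lemma~\ref{lem:apart}.

\medskip\noindent\emph{Case (I).} The edge $e$ leads from $x_h$ to a one-dimensional vertex $z$ with $K(z)\ne K$. Let $X=x_h(F)$ and $X'=z(F)$. Both sets have at least $p$ elements, and by Lemma~\ref{lem:F}(a) the cell $C$ has an edge from each element of $X$ to each element of $X'$. The edges of $e$ and $e'$ differ by a twist, so $x_h'(F)=X'$.

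Suppose first that $W_h$ is directed from $x_h$ to $x_h'$ and starts with an edge $\eta$ whose head $y$ satisfies $y(F)\subseteq X'$. Recall that $y$ is constant on the fibres of $x_0$. By Lemma~\ref{lem:F}(a) for $x_0$ and $z$, over each coset of $K$ we can choose an $f$ with $z(f)=y(f)$. Then $\eta(f)$ and $e(f)$ have the same tail and the same head. If they differ, then $C$ has a double edge from $x_h(f)$ to $X'$. If they are equal, then by Lemma~\ref{lem:apart} one of the cells $x_1(f),\dots,x_h(f)$ is not a tree. Different cosets give different double edges and different cells, since $x_1,\dots,x_h$ have kernel $K$. So the cells have total cycle rank at least
\[(p-1)^2+p=p^2-p+1,\]
contradicting~\eqref{eq:budget}.

Two possibilities remain. If $W_h$ is trivial or directed from $x_h'$ to $x_h$, then $x_h$ is an edge of $W_{h+1}$. Otherwise $W_h$ starts with an edge from $x_h$ to a vertex $y$ with $y(F)\not\subseteq X'$. Then $y$ is an inner vertex of $W_h$, and thus an edge of $W_{h+1}$. Either way $W_{h+1}$ is not trivial, so $\G_{h+1}$ has a directed cycle. By~\eqref{eq:budget}, it now suffices to show that the cells have total cycle rank at least $p^2-p$.

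If all edges of $W_{h+1}$ are constant, then the second possibility holds and $y$ is constant. Its value lies outside $X'$ and receives an edge from every element of $X$. So $C$ contains a complete bipartite graph with sides of sizes $p$ and $p+1$, and $\beta(C)\ge p^2-p$.

Otherwise, $W_{h+1}$ has a subwalk with a non-constant edge in which precisely the first and the last vertex are constant. If this subwalk has at least two edges, then its inner vertices are the edges of a shorter directed walk at the next stage. That walk again joins constant vertices and has a non-constant edge. Repeating these steps, we find a non-constant edge with constant endpoints in some $\Y_j$ with $j>h$. Its values include $p$ parallel edges in a cell of stage $j$. This cell and $C$ have total cycle rank at least $(p-1)+(p-1)^2=p^2-p$.
\end{proof}

\section{The Upper Bound}\label{sect:upper}
We now prove Theorem~\ref{thm:main}(2). On $V=\Z_p^2$ define
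\[\sigma(x,y)=(y,-x-y)\qquad\text{and}\qquad\mu(x,y)=x.\]
The triples $(\mu v,\mu\sigma v,\mu\sigma^2v)$ are exactly the solutions of $x+y+z=0$. We turn the graphs of $\sigma$ and $\mu$ into a digraph, and mark the elements of $\Z_p$ by paths with one zigzag straightened, similar to those in~\cite{BDJN}.

Consider the two \emph{blocks} $N={\to}{\to}{\leftarrow}{\to}{\to}$ and $I={\to}{\to}{\to}$, and the oriented paths
\[P={\to}\,N^{p+2}\,{\to}\qquad\text{and}\qquad Q_a=N^{a+1}\,I\,N^{p-a}\quad(a=0,\dots,p-1).\]
The digraph $\HH_p$ is built on the disjoint union of $V$ and $\Z_p$. For each $v\in V$, add a copy of $P$ from $v$ to $\sigma v$ and an edge from $v$ to $\mu v$. For each $a\in\Z_p$, attach a pendant copy of $Q_a$ that starts at $a$. The result is connected. Subdividing edges and attaching pendant paths do not change the cycle rank, so
\[\beta(\HH_p)=2p^2-(p^2+p)+1=p^2-p+1.\]

Let $m=3p+8$. Each vertex has a \emph{level} in $\{0,\dots,m-1\}$, such that edges increase the level by one modulo $m$ and level zero is $V$. Deleting $V$ leaves disjoint paths, which we call \emph{tracks}: the paths $Q_a$, and for each $v$ the inner part $P_v$ of the copy of $P$ that starts at $v$. Every track consists of $p+2$ blocks and has exactly one vertex on each of the levels $1,4,\dots,m-1$.

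\begin{lemma}
The digraph $\HH_p$ has a $(p+1)$-wnu polymorphism, and hence is easy.
\end{lemma}
\begin{proof}
We first define a symmetric operation on tuples whose entries have the same level. On $V$ take the sum. On the other levels we choose a target track and a position on it. If the entries lie on $P_{v_0},\dots,P_{v_p}$, then the target is $P_{v_0+\dots+v_p}$. If some entry lies on a track $Q_a$, then the target is $Q_{a'}$, where $a'$ is the sum in which an entry on $Q_a$ contributes $a$ and an entry on $P_v$ contributes $\mu v$.

The position is determined by the level, unless the level lies inside an $N$-block of the target. In that case at least one entry lies in an $N$-block too. For otherwise all entries would lie in the $I$-block of the same $Q_a$, and the target would be $Q_a$. Take the earliest position in $N$ occupied by such an entry.

Number the vertices of $N$ as $0,\dots,5$. Its edges between consecutive levels form the sets $\{(0,1)\}$, $\{(1,2),(3,2),(3,4)\}$, and $\{(4,5)\}$, each of which is closed under coordinatewise minima. So edges inside tracks are preserved. Edges that leave or enter $V$ are preserved because $\mu$ and $\sigma$ are linear.

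On the remaining tuples we proceed as in~\cite{Bulin}. If all entries but one have the same level, return that one entry; otherwise return the first entry. The chosen coordinate does not change along edges of $\HH_p^{p+1}$. So we have defined a polymorphism, and it satisfies the wnu identities.
\end{proof}

\begin{lemma}
The digraph $\HH_p$ counts modulo $p$.
\end{lemma}
\begin{proof}
We first show that every endomorphism $g$ fixes each $a\in\Z_p$. Each $Q_a$ contains one directed path with seven edges, which starts on level $3a+2$, and $\HH_p$ has no other directed walk of this length. Suppose that $g$ maps this path in $Q_0$ to the one in $Q_a$. From the start of the path onwards, $Q_0$ never drops below level two and it rises to level $m-1$. The image of this part of $Q_0$ cannot leave $Q_a$, so it can rise that far only if $a=0$. As $\HH_p$ is connected, $g$ therefore preserves levels. Hence it maps each of the $p$ directed paths to itself, and each track $Q_a$ into itself. Thus $g(a)=a$. It follows that all sets $\{a\}$ are pp-definable.

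Let $\Sigma(u,v)$ be the pp-formula stating that there is a walk of shape $P$ from $u$ to $v$. Let $u\sim v$ state that $u$ and $v$ have a common out-neighbour. Both formulas force $u$ and $v$ to have the same level. On $V$, the first means $v=\sigma u$ and the second means $\mu u=\mu v$. Therefore $V$ is defined by
\[\exists w,w'\ \bigl(v\sim w\wedge\Sigma(w,w')\wedge w'\to0\bigr),\]
and $\mu^{-1}(a)$ is defined by $v\to a$. For $v_1,v_2,v_3\in V$, the formula
\[\exists w_1,w_2,w_3\ \bigl(\Sigma(w_1,w_2)\wedge\Sigma(w_2,w_3)\wedge w_1\sim v_1\wedge w_2\sim v_2\wedge w_3\sim v_3\bigr)\]
holds if and only if $\mu v_1+\mu v_2+\mu v_3=0$. So the preimages under $\mu$ of all relations of $\Lin_p$ are pp-definable in $\HH_p$. They form a structure that is homomorphically equivalent to $\Lin_p$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Open Problems and Future Work}
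Theorem~\ref{thm:main} leaves one value undetermined.

\begin{question}
Is there an easy digraph of cycle rank two that counts modulo two?
\end{question}

One obstacle is Lemma~\ref{lem:nolink}, whose proof needs at least three labels on a line in order to handle a cell with a cycle.

Our examples contain cycles with more forward than backward edges. A digraph without such cycles is called \emph{balanced}.

\begin{question}
What is the least cycle rank of a balanced easy digraph that counts modulo $p$?
\end{question}

Finally, we have bounded the number of cycles but have not studied how they must intersect.

\begin{question}
Can an easy digraph count if each of its edges lies on at most one cycle?
\end{question}

\end{document}
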